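\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,booktabs}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\theenumi}{\alph{enumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Limits of Nesterov Acceleration between Weak Quasi-Convexity and Gradient Dominance: a Dyadic Estimate Sequence Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth nonconvex functions that satisfy $f(x)-f^*\le\langle\nabla f(x),\eta(x)\rangle$ on the initial sublevel set, for a vector field $\eta$ that is unknown to the algorithm. Weak quasi-convexity is the case $\eta=(x-x^*)/\gamma$, and gradient dominance is the case in which $\eta$ has no regularity. We determine the first-order oracle complexity, up to logarithmic factors, for every concave modulus of continuity of $\eta$. In particular, for an $\alpha$-H\"older field the complexity is $\widetilde\Theta(\kappa^{\max\{1/2,\,1/(1+2\alpha)\}})$, where $\kappa$ is the condition number. Thus Nesterov's rate holds exactly when $\alpha\ge1/2$. The same threshold governs star-convex functions seen through an unknown $C^{1,\alpha}$ change of variables. A single deterministic method attains all the upper bounds. It keeps one momentum buffer for each dyadic time scale and needs only the smoothness constant. The lower bounds hold for all randomized algorithms. We close with an application to the linear quadratic regulator.
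\end{abstract}

\section{Introduction}
Nesterov's accelerated method~\cite{nesterov83} replaces the condition number $\kappa$ in the complexity of gradient descent by $\sqrt\kappa$. Convexity is not essential for this gain. It persists for the weakly-quasi-convex, or quasar-convex, functions of Hardt {\em et al.}~\cite{hardt}, as shown by Guminov and Gasnikov~\cite{guminov}, Nesterov {\em et al.}~\cite{nesterov21}, Hinder {\em et al.}~\cite{hinder}, and Wang and Wibisono~\cite{wang}. Bu and Mesbahi~\cite{bu} explained why: an estimate sequence has to be valid only at the minimizer. On the other hand, Yue {\em et al.}~\cite{yue} proved that the gain is lost for gradient dominated functions. Hermant~\cite{hermant} asked what structure, added to gradient dominance, restores it, and gave a sufficient condition in terms of the angle between $\nabla f(x)$ and $x-x^*$.

These positive results all rely on the straight direction $x-x^*$. That is too rigid for the problem that motivated~\cite{bu}. The cost of the linear quadratic regulator (LQR) is in general not weakly-quasi-convex for any $\gamma$; see \S\ref{sec:lqr}. What it does satisfy is
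\begin{align}\label{eq:aim}
f(x)-f^*\le\langle\nabla f(x),\eta(x)\rangle
\end{align}
for a nonlinear field $\eta$ that depends on the solution. Inequality~\eqref{eq:aim} is Hanson's invexity~\cite{hanson}, imposed only relative to the optimal value. It also holds under hidden convexity~\cite{fatkhullin}. Barik {\em et al.}~\cite{barik} analyzed non-accelerated methods that are given the invexity kernel, and asked under what conditions acceleration is possible.

In this paper the algorithm has no access to $\eta$. We show that the regularity of $\eta$ determines how much acceleration is available. Suppose that $f$ is $L$-smooth, $\|\eta\|\le D$, and $\|\eta(x)-\eta(y)\|\le D\,\omega(\|x-y\|/D)$. Put $\kappa=LD^2/\varepsilon$. Then the number of oracle calls needed for an $\varepsilon$-solution is, up to a factor $O(\log^4\kappa)$,
\begin{align}\label{eq:N}
N_\omega(\kappa)=\sup_{r>0}\ \min\Big\{\kappa\,\omega(r)^2,\ \omega(r)\sqrt{\kappa/r}\Big\}.
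\end{align}
The upper bound is Theorem~\ref{thm:upper} and the lower bound is Theorem~\ref{thm:lower}. Table~\ref{tab} lists some values. The rate $\sqrt\kappa$ extends to fields that are far from differentiable, down to $\omega(r)=\sqrt r$. Below that threshold the exponent passes through every value between $1/2$ and $1$.

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
Unknown field & $\omega(r)$ & $N_\omega(\kappa)$ for $\kappa\ge1$\\
\midrule
$\alpha$-H\"older, $1/2\le\alpha\le1$ & $2\min\{1,r^\alpha\}$ & $(4\kappa)^{1/2}$\\
$\alpha$-H\"older, $0<\alpha<1/2$ & $2\min\{1,r^\alpha\}$ & $(4\kappa)^{1/(1+2\alpha)}$\\
bounded only & $2$ & $4\kappa$\\
$\Lambda$-Lipschitz, $\Lambda\ge1$ & $\min\{2,\Lambda r\}$ & $\min\{4\kappa,\sqrt{2\Lambda\kappa}\}$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity, up to logarithmic factors.}\label{tab}
\end{table}

Our method attaches an estimate function to every dyadic interval of iterations and adds their momenta. Several of its ingredients have precedents. Summing momenta with different memories was proposed by Lucas {\em et al.}~\cite{lucas}. Haar expansions of a moving comparator are used for dynamic regret in~\cite{zhang,jacobsen}. Cutkosky {\em et al.}~\cite{cutkosky} convert online guarantees into decrease of a nonconvex function by evaluating gradients along the step. Our line search is a bounded variant of those in~\cite{nesterov21,hinder}.

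\section{Preliminaries}
We minimize a function $f:\bb R^d\to\bb R$ that is bounded below and has an $L$-Lipschitz gradient, starting from a point $x_0$. Write
\[
f^*=\inf f,\qquad \Delta_0=f(x_0)-f^*,\qquad S_\Delta=\{x:f(x)-f^*\le\Delta\},\qquad S=S_{\Delta_0}.
\]
A query at $x$ returns $f(x)$ and $\nabla f(x)$. The \emph{oracle complexity} of a class is the least number of queries with which some algorithm finds a point of $S_\varepsilon$ with probability at least $1/2$, for every member of the class in every dimension. We use the standard inequalities $f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$ and $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$.

\begin{definition}
A modulus is a nondecreasing concave function $\omega:[0,\infty)\to[0,2]$ with $\omega(2)=2$. A $(D,\omega)$-field for $f$ on a set $X$ is a map $\eta:X\to\bb R^d$ such that, for all $x,y\in X$,
\[
f(x)-f^*\le\langle\nabla f(x),\eta(x)\rangle,\qquad \|\eta(x)\|\le D,\qquad \|\eta(x)-\eta(y)\|\le D\,\omega\Big(\frac{\|x-y\|}{D}\Big).
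\]
\end{definition}
Concavity gives $\omega(\lambda r)\ge\lambda\omega(r)$ for $\lambda\in[0,1]$, and in particular $\omega(r)\ge\min\{r,2\}$. So the normalization $\omega(2)=2$ says that the field $x-x^*$ is always regular enough. We allow $\omega(0)>0$, in which case $\eta$ may be discontinuous. Put $\omega_\alpha(r)=2\min\{1,r^\alpha\}$.

\begin{definition}
An $L$-smooth function belongs to $\ca V_{L,D,\omega}$ if it has a $(D,\omega)$-field on $S$. It belongs to $\ca{VQ}_{L,\mu,\omega}$ if it has a $(\sqrt{\Delta/\mu},\omega)$-field on $S_\Delta$ for every $\Delta\in(0,\Delta_0]$.
\end{definition}
The second class plays the role of the strongly convex functions. Both definitions constrain the geometry of $f$ only on the initial sublevel set, as is necessary for LQR.

\begin{lemma}\label{lem:N}
Let $N=N_\omega(\kappa)$ be given by~\eqref{eq:N}.
\begin{enumerate}
\item For $\kappa\ge1/4$ we have $\sqrt{2\kappa}\le N\le4\kappa$.
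\item For $\lambda\ge1$ we have $\sqrt\lambda\,N\le N_\omega(\lambda\kappa)\le\lambda N$.
\item For all $r\ge0$ we have $\omega(r)^2\le(N+N^2r)/\kappa$.
\item $N_\omega(\kappa)=O(\sqrt\kappa)$ as $\kappa\to\infty$ if and only if $\omega(r)=O(\sqrt r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $r=2$ and use $\omega\le2$. For (b), the two terms in~\eqref{eq:N} scale by $\lambda$ and $\sqrt\lambda$. For each $r>0$ one of these terms is at most $N$, which gives (c); the case $r=0$ follows by monotonicity. If $\omega(r)\le C\sqrt r$, the second term is at most $C\sqrt\kappa$. The converse in (d) follows by letting $\kappa\to\infty$ in (c).
\end{proof}
The entries of Table~\ref{tab} are immediate. For $\omega_\alpha$ the supremum is attained at $r=1$ if $\alpha\ge1/2$, and at $r=(4\kappa)^{-1/(1+2\alpha)}$ otherwise. For $\min\{2,\Lambda r\}$ it is attained at $r=2/\Lambda$.

\section{Relationships between function classes}
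We first locate the two classical conditions. Recall that $f$ is $\gamma$-weakly-quasi-convex, for $\gamma\in(0,1]$, if~\eqref{eq:aim} holds with $\eta(x)=(x-x^*)/\gamma$ for a minimizer $x^*$. The case $\gamma=1$ is star-convexity.

\begin{proposition}\label{prop:classes}
Let $f$ be $L$-smooth.
\begin{enumerate}
\item Suppose that $f$ is $\gamma$-weakly-quasi-convex, and put $\omega(r)=\min\{2,r/\gamma\}$. If $\|x-x^*\|\le R$ on $S$, then $f\in\ca V_{L,R/\gamma,\omega}$. If $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ on $S$, then $f\in\ca{VQ}_{L,\gamma^2\mu/2,\omega}$.
\item For $\omega\equiv2$, we have $f\in\ca{VQ}_{L,\mu,\omega}$ if and only if $\mu(f(x)-f^*)\le\|\nabla f(x)\|^2$ on $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), use $\eta=(x-x^*)/\gamma$. For the forward direction of (b), take $\Delta=f(x)-f^*$ and apply the Cauchy--Schwarz inequality. For the reverse direction, take $\eta=(f-f^*)\nabla f/\|\nabla f\|^2$, with $\eta=0$ at minimizers.
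\end{proof}

Intermediate moduli arise from changes of variables.

\begin{definition}
Let $0<\alpha\le1$. An $L$-smooth function belongs to $\ca H_{L,R,\alpha}$ if there is a $C^1$ diffeomorphism $\Psi$ of $\bb R^d$, sending a minimizer to $0$, with the following properties.
\begin{enumerate}
\item The function $F=f\circ\Psi^{-1}$ satisfies $F(u)-f^*\le\langle\nabla F(u),u\rangle$ for $u\in\Psi(S)$, and $\|\Psi\|\le R$ on $S$.
\item For all $x,y$, we have $\|\Psi'(x)^{\pm1}\|\le2$ and $\|\Psi'(x)-\Psi'(y)\|\le(\|x-y\|/R)^\alpha$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:hidden}
We have $\ca H_{L,R,\alpha}\subseteq\ca V_{L,2R,\omega}$ with $\omega(r)=\min\{2,8r^\alpha\}$. Moreover $N_\omega\le16N_{\omega_\alpha}$.
\end{proposition}
\begin{proof}
By the chain rule, $\eta(x)=\Psi'(x)^{-1}\Psi(x)$ satisfies~\eqref{eq:aim} on $S$, and $\|\eta\|\le2R$ there. Let $x,y\in S$ and $t=\|x-y\|$. Then $\|\eta(x)-\eta(y)\|$ is at most $4R$, and also at most $4t+4R(t/R)^\alpha$. Hence it is at most $\min\{4R,8R(t/R)^\alpha\}\le2R\,\omega(t/(2R))$. The last claim follows from $\omega\le4\omega_\alpha$.
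\end{proof}

\section{Accelerated gradient descent for function classes $\ca V_{L,D,\omega}$ and $\ca{VQ}_{L,\mu,\omega}$}
The weak estimate sequence of~\cite{bu} is tested at the single point $x^*$. Here the natural test vector $\eta(y_k)$ changes with the iterate $y_k$. We therefore give the estimate functions one argument for each dyadic interval of time, so that they can be tested against a whole sequence.

\subsection{Dyadic Estimate Sequence}
Fix an integer $J\ge0$, and put $T=2^J$ and $h=1/(L(J+1))$. Let $\ca I$ be the family of dyadic intervals $\{i2^j,\dots,(i+1)2^j-1\}$ contained in $\{0,\dots,T-1\}$, where $0\le j\le J$. Each index lies in exactly $J+1$ of them. Given vectors $g_0,g_1,\dots$, write
\[
G_I^k=\sum_{i\in I,\ i<k}g_i,\qquad W_k=\frac h2\sum_{I\in\ca I}\|G_I^k\|^2 .
\]

\begin{definition}
The dyadic estimate sequence consists of the functions
\[
\phi_k(v)=f(x_0)+\sum_{I\in\ca I}\Big(\langle G_I^k,v_I\rangle+\frac1h\|v_I\|^2\Big),\qquad v=(v_I)_{I\in\ca I},\quad 0\le k\le T.
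\]
Their minimum values are $\phi_k^*=f(x_0)-W_k/2$.
\end{definition}

As usual, the algorithm will maintain $f(x_k)\le\phi_k^*$. The next proposition shows what this gives.

\begin{proposition}\label{prop:test}
Suppose that $f(x_T)\le\phi_T^*$, and put $\delta=f(x_0)-f(x_T)$. Then for all vectors $u_0,\dots,u_{T-1}$,
\[
\Big(\sum_{k<T}\langle g_k,u_k\rangle\Big)^2\le4L(J+1)\,\delta\,V(u),
\]
where
\[
V(u)=\|u_0\|^2+\sum_{j=0}^{J-1}\ \sum_{0\le i<T/2^{j+1}}\big\|u_{(2i+1)2^j}-u_{i2^{j+1}}\big\|^2 .
\]
\end{proposition}
\begin{proof}
Put $v_I=u_0$ for the largest interval. For any other $I$, with parent $I'$, put $v_I=u_{\min I}-u_{\min I'}$. Telescoping gives $u_k=\sum_{I\ni k}v_I$. Hence $\sum_I\langle G_I^T,v_I\rangle=\sum_k\langle g_k,u_k\rangle$. Left children have $v_I=0$, so $\sum_I\|v_I\|^2=V(u)$. For every $\lambda\in\bb R$, the inequality $f(x_T)\le\phi_T(-\lambda v)$ reads
\[
0\le\delta-\lambda\sum_k\langle g_k,u_k\rangle+\lambda^2V(u)/h .
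\]
The discriminant of this quadratic is nonpositive, which is the claim.
\end{proof}

This explains the exponent $1/2$. If $\|u_k-u_{k'}\|^2$ grows linearly in $|k-k'|$, then every scale $j$ makes the same contribution to $V(u)$.

\subsection{An algorithm and its convergence}
The line search must serve two purposes. It has to substitute for convexity, as in~\cite{nesterov21,bu,hinder}. It must also keep the steps short, so that the field does not change too quickly along the iterates.

\begin{lemma}\label{lem:search}
Let $\theta>0$ and $\rho\ge1$. Let $\varphi:\bb R\to\bb R$ satisfy $\varphi(0)=0$ and $|\varphi'(0)|\le\rho\theta$, and let $\varphi'$ be $\rho\theta$-Lipschitz. Put $\bar t=2\ln(8\rho)$. Using $O(\log(2\rho))$ values of $\varphi$, bisection finds $t\in[0,\bar t\,]$ with
\[
\varphi(t)\le0\qquad\text{and}\qquad\varphi(t)\le\varphi'(t)+\theta .
\]
\end{lemma}
\begin{proof}
Call $t$ \emph{low} if $\varphi(t)\le-\frac\theta2(e^t-1)$. Equivalently, $\psi(t):=e^{-t}(\varphi(t)-\theta/2)\le-\theta/2$. The point $0$ is low. The point $\bar t$ is not, because $\varphi(\bar t)\ge-\rho\theta(\bar t+\bar t^2/2)$, whereas
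\[
e^{\bar t}-1=(e^{\bar t/2}-1)(e^{\bar t/2}+1)>8\rho\,(\bar t/2+\bar t^2/8)\ge2\rho\,(\bar t+\bar t^2/2).
\]
Bisect $[0,\bar t\,]$, keeping the left endpoint $t$ low and the right endpoint $t'$ not low, until $t'-t\le1/(2\rho(2+\bar t))$. Then $\varphi(t)\le0$. Since $\psi(t')>\psi(t)$, there is $t''\in(t,t')$ with $\psi'(t'')>0$, that is, $\varphi'(t'')-\varphi(t'')>-\theta/2$. On $[0,\bar t\,]$ the function $\varphi'-\varphi$ is $\rho\theta(2+\bar t)$-Lipschitz. Therefore $\varphi'(t)-\varphi(t)\ge-\theta$.
\end{proof}

\begin{algorithm}[H]
\caption{$\mathrm{Epoch}(x_0,J)$: gradient descent with dyadic momentum}\label{alg:epoch}
\begin{algorithmic}[1]
\State Set $T=2^J$ and $h=1/(L(J+1))$.
\For{$k=0,\dots,T-1$}
\State Set $s_k=-h\sum_{I\ni k}G_I^k$ and $\theta_k=\frac{h}{4T}\sum_{i<k}\|g_i\|^2$.
\State If $s_k=0$, set $t_k=0$. Otherwise obtain $t_k$ from Lemma~\ref{lem:search} with
\[
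\varphi(t)=f(x_k+ts_k)-f(x_k),\qquad\theta=\theta_k,\qquad\rho=16T^2 .
\]
\State Set $y_k=x_k+t_ks_k$, $\ g_k=\nabla f(y_k)$, and $x_{k+1}=y_k-g_k/L$.
\EndFor
\State \Return $x_T$.
\end{algorithmic}
\end{algorithm}

The method stores $J+1$ buffers. Buffer $j$ holds the sum of the gradients seen since the last multiple of $2^j$. The following lemma uses only smoothness.

\begin{lemma}\label{lem:epoch}
Algorithm~\ref{alg:epoch} uses $T$ gradients and $O(T(J+1))$ function values. With $\delta=f(x_0)-f(x_T)$, its iterates satisfy
\[
f(x_{k+1})\le f(y_k)\le f(x_k),\qquad f(x_k)\le\phi_k^*,\qquad\|y_{k+1}-y_k\|\le22(J+1)\sqrt{\delta/L}.
\]
\end{lemma}
\begin{proof}
Put $U_k=\frac h2\sum_{i<k}\|g_i\|^2$, so that $\theta_k=U_k/(2T)$. The singleton intervals give $U_k\le W_k$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:UW}
W_k\le\sum_{j\le J}2^jU_k\le2TU_k,\qquad L\|s_k\|^2\le Lh^2(J+1)\sum_{I\ni k}\|G_I^k\|^2\le2W_k .
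\end{align}

We check that Lemma~\ref{lem:search} applies. If $s_k\ne0$, then $k\ge1$ and $\theta_k>0$. By~\eqref{eq:UW}, $\varphi'$ is Lipschitz with constant $L\|s_k\|^2\le4TU_k=8T^2\theta_k$. Moreover $\|\nabla f(x_k)\|\le2\|g_{k-1}\|$ and $\|g_{k-1}\|^2\le2U_k/h\le2LTU_k$. Hence $|\varphi'(0)|\le4\sqrt2\,TU_k\le16T^2\theta_k$, as required. Each search uses $O(J+1)$ values, and $t_k\le2\ln(128T^2)\le10(J+1)$.

Whether or not $s_k=0$, we now have
\[
f(y_k)\le f(x_k)+\min\{0,\langle g_k,s_k\rangle+\theta_k\},\qquad f(x_{k+1})\le f(y_k)-\frac{\|g_k\|^2}{2L}.
\]
This proves monotonicity. Only the $J+1$ intervals containing $k$ change at step $k$, so
\[
W_{k+1}-W_k=h\sum_{I\ni k}\langle G_I^k,g_k\rangle+\frac{h(J+1)}2\|g_k\|^2=-\langle s_k,g_k\rangle+\frac{\|g_k\|^2}{2L}.
\]
Adding these relations gives $f(x_{k+1})+W_{k+1}\le f(x_k)+W_k+\theta_k$. Since $\sum_{i<k}\theta_i\le U_k/2\le W_k/2$, we obtain $f(x_k)\le f(x_0)-W_k/2=\phi_k^*$.

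In particular $W_k\le2\delta$ for every $k$, so $\|s_k\|\le2\sqrt{\delta/L}$ by~\eqref{eq:UW}. Also $\|g_k\|^2\le2L\delta$. The last claim follows from $y_{k+1}-y_k=-g_k/L+t_{k+1}s_{k+1}$.
\end{proof}

We next test the estimate sequence against the unknown field.

\begin{lemma}\label{lem:progress}
Suppose that $f(x_0)-f^*\le\Delta$ and that $f$ has a $(D,\omega)$-field on $\{f\le f(x_0)\}$. Let $\kappa=LD^2/\Delta\ge1/4$ and $N=N_\omega(\kappa)$. Let $T=2^J$ satisfy $4\kappa/N\le T<8\kappa/N$. Then the output of $\mathrm{Epoch}(x_0,J)$ satisfies
\[
f(x_T)-f^*\le\frac\Delta2\qquad\text{or}\qquad f(x_0)-f(x_T)>\frac{T\Delta}{100(J+1)^2N}.
\]
\end{lemma}
\begin{proof}
Such a $J\ge0$ exists because $N\le4\kappa$. Suppose that $f(x_T)-f^*>\Delta/2$. Write $\delta=f(x_0)-f(x_T)=p\,T\Delta/N$, and put $q=TN/\kappa\in[4,8)$. By monotonicity, every $y_k$ lies in the domain of the field. Thus the vectors $u_k=\eta(y_k)$ satisfy
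\[
\sum_{k<T}\langle g_k,u_k\rangle\ge\sum_{k<T}(f(y_k)-f^*)\ge T\Delta/2 .
\]
Since $\sqrt{\delta/L}=D\sqrt{pT/(N\kappa)}$, Lemma~\ref{lem:N}(c) and Lemma~\ref{lem:epoch} give
\[
\|u_{k+2^j}-u_k\|^2\le\frac{D^2}\kappa\Big(N+22(J+1)\,2^jN^2\sqrt{\frac{pT}{N\kappa}}\Big).
\]
The sum $V(u)$ has $T/2^{j+1}$ differences at scale $j$, and fewer than $T$ in all. Hence
\[
V(u)\le D^2\big(1+q+11(J+1)^2\sqrt p\,q^{3/2}\big).
\]
Proposition~\ref{prop:test} gives $T^2\Delta^2/4\le4L(J+1)\delta V(u)$. After substituting for $\delta$ and $V(u)$, this becomes
\[
1\le\frac{16(J+1)p}{q}\big(1+q+11(J+1)^2\sqrt p\,q^{3/2}\big)\le20(J+1)p+498(J+1)^3p^{3/2}.
\]
If $p\le1/(100(J+1)^2)$, the right side is less than $0.7$, a contradiction.
\end{proof}

The correct epoch length depends on unknown quantities. Since no epoch increases $f$, we can interleave all lengths, in the spirit of the restart schedule of~\cite{luby}.

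\begin{algorithm}[H]
\caption{Accelerated gradient descent for an unknown field}\label{alg:main}
\begin{algorithmic}[1]
\State Initialize $x=x_0$.
\For{rounds $n=1,2,\dots$}
\State For each $J\ge0$ such that $2^J$ divides $n$, replace $x$ by $\mathrm{Epoch}(x,J)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The first $n$ rounds of Algorithm~\ref{alg:main} use at most $n(1+\log_2n)$ gradients and $O(n\log^2(2n))$ function values. For every modulus $\omega$ the following hold.
\begin{enumerate}
\item If $f\in\ca V_{L,D,\omega}$ and $\kappa=LD^2/\varepsilon\ge1$, then $f(x)-f^*\le\varepsilon$ after at most
\[35\,N_\omega(\kappa)\log_2^2(128\kappa)\quad\text{rounds}.\]
\item If $f\in\ca{VQ}_{L,\mu,\omega}$, $\kappa=L/\mu\ge1$ and $\varepsilon<\Delta_0$, then $f(x)-f^*\le\varepsilon$ after at most
\[14\,N_\omega(\kappa)\log_2^2(128\kappa)\,\lceil\log_2(\Delta_0/\varepsilon)\rceil\quad\text{rounds}.\]
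\end{enumerate}
\end{theorem}
\begin{proof}
In $n$ rounds the epoch of length $2^J$ is run $\lfloor n/2^J\rfloor$ times. This gives the oracle counts.

Suppose that at the start of some round the gap is at most $\Delta$, and that there is a $(D,\omega)$-field on the current sublevel set. Put $\kappa'=LD^2/\Delta$. We bound the number of rounds needed to reach gap $\Delta/2$.

From $f-f^*\le D\|\nabla f\|\le D\sqrt{2L(f-f^*)}$, the gap is at most $2LD^2$. So no rounds are needed if $\kappa'\le1/4$. Otherwise let $N=N_\omega(\kappa')$, and take $T=2^J$ as in Lemma~\ref{lem:progress}. By that lemma and monotonicity, $\lceil50(J+1)^2N/T\rceil$ epochs of length $T$ suffice. One such epoch occurs every $T$ rounds. By Lemma~\ref{lem:N}(a), $T\le4N$ and $J+1\le\frac12\log_2(128\kappa')$. The number of rounds is therefore at most
\[
50(J+1)^2N+T\le14\,N_\omega(\kappa')\log_2^2(128\kappa').
\]

For (b), apply this with $\Delta=2^{-i}\Delta_0$ and $D=\sqrt{\Delta/\mu}$, so that $\kappa'=\kappa$ at every level. For (a), apply it with $\Delta=2^i\varepsilon$ for decreasing $i\ge1$. Then $N_\omega(\kappa')\le2^{-i/2}N_\omega(\kappa)$ by Lemma~\ref{lem:N}(b), and $\sum_{i\ge1}2^{-i/2}<5/2$.
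\end{proof}

\section{Lower bound for function classes $\ca V_{L,D,\omega}$ and $\ca{VQ}_{L,\mu,\omega}$}
We now show that no algorithm improves on $N_\omega(\kappa)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\omega$ be a modulus, and let $\kappa=LD^2/\Delta_0\ge\kappa_0$. For every randomized algorithm that makes at most $cN_\omega(\kappa)$ queries, there is a function
\[
f\in\ca V_{L,D,\omega}\cap\ca{VQ}_{L,\Delta_0/D^2,\omega},\qquad f(x_0)-f^*=\Delta_0,
\]
in dimension polynomial in $\kappa$, on which the output has gap at least $\frac34\Delta_0$ with probability at least $\frac34$. If $\omega=\omega_\alpha$ with $0<\alpha\le1$, then also $f\in\ca H_{L,3D,\alpha}$.
\end{theorem}

Replacing $f$ by $\Delta_0f(\cdot/D)$ shows that we may assume $D=\Delta_0=1$ and $L=\kappa$. The hard function is a narrow valley with $m$ bends. Each bend points in a hidden direction, protected by a chain of length $\ell$ of the kind introduced by Nesterov~\cite{nesterovbook}. A chain reveals information only when the query is at its own bend, so the chains cannot be explored in parallel. We hide the coordinates by a random rotation, following~\cite{woodworth,carmon}.

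\subsection{The construction}
Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. In this section $C$ denotes constants that depend only on $\sigma$. Take integers $m\ge64$ and $\ell\ge1$, and put
\[
a=c_0\,\omega(1/m),\qquad b=\frac a{m\sqrt\ell},\qquad L_0=\frac{\ell^2m}{a^2},
\]
where $c_0\le1/2$ is a small absolute constant chosen below. Let $e_{j,i}\in\bb R^d$, for $1\le j\le m$ and $1\le i\le\ell$, be orthonormal. We write points as $x=(\tau,z)\in\bb R\times\bb R^d$ and start at $x_0=(2,0)$.

The change of variables is the shear $\Psi(\tau,z)=(\tau,z+\xi(\tau))$, where
\[
\xi(\tau)=b\sum_{j,i}\psi_j(\tau)e_{j,i},\qquad\psi_j(\tau)=2\sigma\big(m(2-\tau)-j+1\big)+3\sigma(2-2\tau).
\]
Let $q(s)=(|s|-\frac1{2\ell})_+^2$, and define
\[
H(\tau,w,w')=\begin{cases}\tau^2\,q\big(\sigma(w'/\tau)-\sigma(w/\tau)\big),&\tau>0,\\0,&\tau\le0,\end{cases}
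\qquad
\hat q(w)=\begin{cases}(w-3)_+^2,&w\le4,\\2w-7,&w\ge4.\end{cases}
\]
For $u\in\bb R^d$ put $w_{j,i}=\langle e_{j,i},u\rangle/b$ and $w_{j,0}=0$. Define
\[
P(\tau,u)=\frac{192}m\sum_{j=1}^m\Big(\ell\sum_{i=1}^\ell H(\tau,w_{j,i-1},w_{j,i})+\hat q(w_{j,\ell})\Big).
\]
Finally, let
\[
\Phi(x)=\|x\|^2+P(\Psi(x)),\qquad f=\chi\circ\Phi,\qquad\chi(s)=\begin{cases}(s-3)_+^2,&s\le4,\\2-(5-s)_+^2,&s\ge4.\end{cases}
\]
At the point $\Psi(x)$ we have $w_{j,i}=\langle e_{j,i},z\rangle/b+\psi_j(\tau)$ for $i\ge1$.

\begin{lemma}\label{lem:member}
There are absolute constants $c_0$ and $C_1\ge1$ such that $f^*=0$, $f(x_0)=1$, and $f\in\ca V_{L,1,\omega}\cap\ca{VQ}_{L,1,\omega}$ for every $L\ge C_1L_0$. If $\omega=\omega_\alpha$, then also $f\in\ca H_{L,3,\alpha}$.
\end{lemma}
\begin{proof}
\emph{The shear.} For each $\tau$, the first term of $\psi_j$ has nonzero derivatives for at most one $j$. Hence
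\[
\|\xi\|+\|\xi'\|\le Ca,\qquad\|\xi''\|\le Cam,\qquad\sum_j|\psi_j''|\le Cm^2 .
\]
Put $\beta(\tau)=\xi(\tau)-\tau\xi'(\tau)$. As $\xi'$ vanishes outside $[0,2]$, we also have $\|\beta\|\le Ca$ and $\|\beta'\|\le Cam$. By concavity and monotonicity, $\omega(1/m)\min\{1,mt\}\le\omega(t)$. We can therefore fix $c_0$ so that
\begin{align}\label{eq:shear}
\|\xi\|,\ \|\xi'\|,\ \|\beta\|\le1,\qquad\|\xi'(\tau)-\xi'(\tau')\|,\ \|\beta(\tau)-\beta(\tau')\|\le\tfrac16\,\omega(|\tau-\tau'|).
\end{align}
We have $\Phi(x_0)=4$ and $\Phi(\Psi^{-1}(0))=\|\xi(0)\|^2\le1$. Thus $f(x_0)=1$, the point $\Psi^{-1}(0)$ is a minimizer, $f^*=0$, and $S=\{\Phi\le4\}$.

\emph{Smoothness.} For $\tau>0$ write $H=\tau^2H_1(v)$ with $v=(w,w')/\tau$. The function $H_1$ and its first two derivatives are bounded by $C$; second derivatives are understood almost everywhere. A derivative of $H_1$ involving $v_i$ vanishes unless $v_i\in[0,1]$. It follows that $\|\nabla H\|\le C\tau$ and $\|\nabla^2H\|\le C$ for $\tau>0$. So $H$ has a $C$-Lipschitz gradient on all of $\bb R^3$.

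Each $w_{j,i}$ occurs in at most three terms of $P$. Therefore the Hessian of $P$ is bounded by $C(\ell^2+\ell/(mb^2))\le CL_0$. Since $P\ge0$, this implies $\|\nabla P\|^2\le CL_0P$.

On $\{\Phi<6\}$ we have $|\tau|\le3$, and so $|\partial P/\partial w_{j,i}|\le C\ell/m$. The Hessian of $P\circ\Psi$ is $\Psi'^\top\nabla^2P\,\Psi'$ plus one term in the $(\tau,\tau)$ entry. That term satisfies
\[
\Big|\sum_{j,i}\psi_j''\,\frac{\partial P}{\partial w_{j,i}}\Big|\le C\ell^2m\le CL_0 .
\]
Hence $\|\nabla^2\Phi\|+\|\nabla\Phi\|^2\le CL_0$ on $\{\Phi<6\}$. Since $|\chi'|,|\chi''|\le2$ and $f$ is constant on $\{\Phi>5\}$, the gradient of $f$ is $C_1L_0$-Lipschitz.

\emph{The field.} Let $\eta(x)=\Psi'(x)^{-1}\Psi(x)=(\tau,z+\beta(\tau))$. The function $H$ is nonnegative and positively homogeneous of degree two, and $\hat q$ is convex with $\hat q(0)=0$. Thus $\langle\nabla P(y),y\rangle\ge P(y)$ for all $y$. Consequently
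\[
\langle\nabla\Phi(x),\eta(x)\rangle\ge2\tau^2+2\langle z,z+\beta\rangle+P(\Psi(x))\ge\Phi(x)-\|\beta\|^2\ge\Phi(x)-1 .
\]
If $\Phi(x)=3+s$ with $0<s\le1$, then $f(x)=s^2$ and $\langle\nabla f(x),\eta(x)\rangle\ge2s(2+s)\ge4s$. If $\Phi(x)\le3$, then $f(x)=0$ and $\nabla f(x)=0$. So
\begin{align}\label{eq:strongaim}
\langle\nabla f(x),\eta(x)\rangle\ge4\sqrt{f(x)}\qquad\text{on }S.
\end{align}
On $S$ we have $\|x\|\le2$ and $\|\eta\|\le3$. For $x,y\in S$ and $t=\|x-y\|\le4$, \eqref{eq:shear} gives $\|\eta(x)-\eta(y)\|\le t+\omega(t)/6\le4\omega(t)$. Now let $0<\Delta\le1$. Using~\eqref{eq:strongaim} and $\omega(t)\le\omega(t/\sqrt\Delta)$, we see that $\sqrt\Delta\,\eta/4$ is a $(\sqrt\Delta,\omega)$-field on $S_\Delta$. This proves the first two memberships.

Finally, $\|\Psi\|\le3$ on $S$, and $\|\Psi'^{\pm1}\|\le2$ by~\eqref{eq:shear}. For $\omega=\omega_\alpha$ we also have $\|\Psi'(x)-\Psi'(y)\|\le\|x-y\|^\alpha/3\le(\|x-y\|/3)^\alpha$. Together with~\eqref{eq:strongaim}, this gives $f\in\ca H_{L,3,\alpha}$.
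\end{proof}

\subsection{Each query reveals at most one direction}

\begin{lemma}\label{lem:hide}
Let $(e_{j,i})$ be a uniformly random orthonormal system, with $d$ a sufficiently large polynomial in $m,\ell,1/b$. If an algorithm makes at most $m\ell/64$ queries, then its output satisfies $f\ge3/4$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm, and regard its output as a last query. At a point $(\tau,z)$, call block $j$ \emph{waiting} if $m(2-\tau)\le j-1$, \emph{passed} if $m(2-\tau)\ge j$, and \emph{active} otherwise. At most one block is active.

We run the algorithm against a simulated oracle. Initially no vector is revealed. When a query has an active block $j$, the oracle reveals the first unrevealed vector $e_{j,i}$ of that block, if there is one. It then answers according to $\tilde f=\chi\circ\tilde\Phi$. Here $\tilde\Phi$ is obtained from $\Phi$ by replacing $\langle e_{j,i},z\rangle$ with $0$ in $w_{j,i}$, for every vector that is still unrevealed. Call a block \emph{finished} once $e_{j,\ell}$ is revealed. Before any query, at most $m/64$ blocks are finished.

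Put $\delta_0=1/(4\ell\|\sigma'\|_\infty)\le1/8$. Call a query \emph{good} if $\|z\|\ge3$, or if $|\langle e_{j,i},z\rangle|<\delta_0b$ for every vector that was unrevealed before the query. We claim that at a good query $x$ we have $f(x)\ge3/4$, and $f=\tilde f$ near $x$.

If $\|z\|\ge3$, then $\Phi$ and $\tilde\Phi$ both exceed $5$, and the claim holds. Suppose that $\|z\|<3$. Consider an unfinished passed block, with $\tau>0$. It has $w_{j,\ell}>15/8$ and $\tau<2$, so $\sigma(w_{j,\ell}/\tau)=1$. The $\ell$ increments of $\sigma(w_{j,i}/\tau)$ along this block sum to $1$. By convexity of $q$, the block contributes at least
\begin{align}\label{eq:penalty}
\frac{192}m\,\ell\,\tau^2\,\ell\,q(1/\ell)=\frac{48\tau^2}m
\end{align}
to each of $\Phi$ and $\tilde\Phi$. There are two cases.

\emph{Case $\tau\le1$.} All blocks are passed, and at least $m/2$ are unfinished. If $\tau\ge1/2$, then~\eqref{eq:penalty} gives $\Phi,\tilde\Phi\ge6$. If $\tau\le1/2$, then $\psi_j(\tau)=5$, so each unfinished block has $\hat q(w_{j,\ell})\ge1$, and $\Phi,\tilde\Phi\ge96$. In either event $f=\tilde f=2$ near $x$.

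\emph{Case $\tau>1$.} Here $0\le\psi_j\le2$. So $\hat q(w_{j,\ell})$ vanishes near $x$, in both $\Phi$ and $\tilde\Phi$, for every unfinished block. For an unrevealed vector in a waiting block, $\sigma(w_{j,i}/\tau)=0$ near $x$ in both functions. In a passed block it equals $1$ near $x$ in both.

In the active block, let $i_0$ be the index just revealed, if any. The terms of $\Phi$ and $\tilde\Phi$ with $i\le i_0$ are identical. For $i>i_0$, both $e_{j,i-1}$ and $e_{j,i}$ were unrevealed before the query. Hence, in both functions,
\[
|\sigma(w_{j,i}/\tau)-\sigma(w_{j,i-1}/\tau)|<2\delta_0\|\sigma'\|_\infty=\frac1{2\ell},
\]
and the corresponding term vanishes near $x$. Thus $\Phi=\tilde\Phi$ near $x$.

At least $m(2-\tau)-1-m/64\ge m(2-\tau-\frac1{32})$ blocks are passed and unfinished. By~\eqref{eq:penalty},
\[
\Phi(x)\ge\tau^2+48\big(2-\tau-\tfrac1{32}\big)_+\ge\big(2-\tfrac1{32}\big)^2>\tfrac{31}8 .
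\]
So $f(x)\ge49/64>3/4$, and the claim is proved.

In the simulated run, each query and the index of the next revealed vector are determined by the vectors revealed so far. Conditionally on those vectors, the remaining ones are therefore a uniformly random orthonormal system in the orthogonal complement. For $\|z\|<3$, each of them satisfies $\bb E\langle e_{j,i},z\rangle^2\le9/(d-m\ell)$. There are at most $m\ell$ queries, including the output. By Markov's inequality and a union bound, all are good except with probability
\[
\frac{9(m\ell)^2}{(d-m\ell)\,\delta_0^2b^2},
\]
which is at most $1/4$ for $d$ as stated. When all queries are good, the claim shows by induction that the simulated run is the true run, and that its output has $f\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=N_\omega(\kappa)$, $c_1=c_0^2/C_1\le1$, and $M(s)=\kappa\,\omega(1/s)^2$. The function $M$ is nonincreasing and at most $4\kappa$. Choose $r$ at which the minimum in~\eqref{eq:N} is at least $N/2$, and let $m_0=\min\{1/r,N\}$. Then $m_0M(m_0)\ge N^2/4$. Indeed, this follows from the second term of~\eqref{eq:N} if $m_0=1/r$, and from the first term if $m_0=N$. Set
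\[
m=\max\{64,\lfloor c_1m_0/4\rfloor\},\qquad\ell=\big\lfloor\sqrt{c_1M(m)/m}\big\rfloor .
\]
This choice gives $C_1L_0\le\kappa$. We check that $\ell\ge1$ and $m\ell=\Omega(N)$.

If $\lfloor c_1m_0/4\rfloor\ge64$, then $M(m)\ge M(m_0)\ge N^2/(4m_0)\ge m_0/4\ge m/c_1$. So $\ell\ge1$. Since $m\ge c_1m_0/8$, we get $m\ell\ge\frac12\sqrt{c_1mM(m)}=\Omega(N)$.

Otherwise $m=64$ and $m_0=O(1)$, so $N^2\le16m_0\kappa=O(\kappa)$. Also $M(64)\ge\kappa/64^2$. For $\kappa_0$ large enough we again get $\ell\ge1$ and $m\ell=\Omega(\sqrt\kappa)=\Omega(N)$.

Since $L_0\le\kappa$, each of $m$, $\ell$ and $1/b$ is at most $\kappa$. Lemmas~\ref{lem:member} and~\ref{lem:hide}, and averaging over the orthonormal system, complete the proof.
\end{proof}

\subsection{Optimal rates}

\begin{corollary}\label{cor:main}
Let $\kappa$ exceed an absolute constant.
\begin{enumerate}
\item For every modulus $\omega$, the oracle complexity of $\ca V_{L,D,\omega}$ is $\Omega(N_\omega(\kappa))$ and $O(N_\omega(\kappa)\log^4\kappa)$, where $\kappa=LD^2/\varepsilon$. The same bounds hold for halving the gap on $\ca{VQ}_{L,\mu,\omega}$, with $\kappa=L/\mu$.
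\item For $0<\alpha\le1$ and $\kappa=LR^2/\varepsilon$, the oracle complexity of $\ca H_{L,R,\alpha}$ is
\[
\widetilde\Theta\big(\kappa^{\max\{1/2,\ 1/(1+2\alpha)\}}\big).
\]
Thus, up to logarithms, Nesterov's rate for star-convex functions survives an unknown $C^{1,\alpha}$ change of variables if and only if $\alpha\ge1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, together with Proposition~\ref{prop:hidden} for (b). The lower bounds follow from Theorem~\ref{thm:lower} with $\Delta_0=2\varepsilon$. Lemma~\ref{lem:N}(b) absorbs the constant factors in $\kappa$.
\end{proof}

\begin{remark}
For $\gamma$-weakly-quasi-convex functions, Nesterov {\em et al.}~\cite{nesterov21} obtained $O(\gamma^{-3/2}\sqrt{LR^2/\varepsilon})$ iterations. The methods of~\cite{guminov,hinder,bu} achieve $\gamma^{-1}$ in place of $\gamma^{-3/2}$. Proposition~\ref{prop:classes}(a) and Theorem~\ref{thm:upper} give only $\gamma^{-3/2}$, so the specialized methods remain preferable on that class. Corollary~\ref{cor:main} shows that the difference cannot be removed. For an unknown field with the same size $R/\gamma$ and the same Lipschitz constant $1/\gamma$, the power $\gamma^{-3/2}$ is optimal. At the other extreme, $\omega\equiv2$ gives an $\Omega(\kappa)$ bound for gradient dominated functions, in agreement with~\cite{yue}.
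\end{remark}

\section{Concluding remarks and an LQR-related observation}\label{sec:lqr}
Some questions remain open. We have not determined the logarithmic factors, including whether the factor $\log(\Delta_0/\varepsilon)$ in Theorem~\ref{thm:upper}(b) is necessary for every $\omega$. Our hard functions are constant above a level higher than $f(x_0)$. The lower bounds therefore do not cover the smaller classes in which the hypotheses are imposed on the whole space.

We end with the example behind~\cite{bu}. Consider the system $x_{t+1}=Ax_t+Bu_t$ with feedback $u_t=-Kx_t$, weights $Q,R\succ0$, and initial covariance $\Sigma\succeq I$. For a stabilizing gain $K$, put $A_K=A-BK$ and define $X_K,Y_K$ by
\[
X_K=A_K^\top X_KA_K+Q+K^\top RK,\qquad Y_K=A_KY_KA_K^\top+\Sigma .
\]
The cost $f(K)=\tr(X_K\Sigma)$ is smooth and has compact sublevel sets~\cite{bulqr}. Its only stationary point is the optimal gain $K_*$. Put $H_K=R+B^\top X_KB$ and $E_K=H_KK-B^\top X_KA$. By~\cite{fazel}, $\nabla f(K)=2E_KY_K$, and for stabilizing $K,K'$,
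\begin{align}\label{eq:costdiff}
f(K')-f(K)=2\tr\big(Y_{K'}(K'-K)^\top E_K\big)+\tr\big(Y_{K'}(K'-K)^\top H_K(K'-K)\big).
\end{align}

The closing lemma of~\cite{bu} asserts that $f$ is weakly-quasi-convex. This fails in general, as does star-convexity~\cite{fazel}. For an explicit example, take $Ax=(x^{(2)},x^{(3)},0)^\top$, $B=(0,0,1)^\top$ and identity weights. Then $E_0=0$, so $K_*=0$. With $\varrho=0.9$, the gain $\bar K=(\varrho^3,3\varrho^2,3\varrho)$ has closed-loop polynomial $(z+\varrho)^3$ and is stabilizing. The gain $\frac89\bar K$ has polynomial $\frac19(z^3+8(z+\varrho)^3)$, which has a root of modulus $2\varrho/\sqrt3>1$. So $f(t\bar K)$ blows up as $t$ decreases from $1$. It follows that $\langle\nabla f(K),K-K_*\rangle<0$ at some stabilizing $K=t\bar K$.

The assertion becomes true when the scalar $1/\gamma$ is replaced by a matrix. Identity~\eqref{eq:costdiff} is also the basis of the star identity of Shakeri {\em et al.}~\cite{shakeri}, who modify the gradient where we modify the direction.

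\begin{lemma}
Let $S$ be the sublevel set of a stabilizing gain $K_0$. Put $\nu=\max_S\|Y_K\|_2$ and $\lambda=\lambda_{\min}(H_{K_*})$. For $0<\Delta\le\Delta_0$, the map
\[
\eta(K)=(K-K_*)Y_{K_*}Y_K^{-1}
\]
is a $(\nu\sqrt{\Delta/\lambda},\,\omega)$-field on $S_\Delta$ in the Frobenius norm, where $\omega(r)=\min\{2,\Lambda r\}$ and $\Lambda=\nu+2\nu^{7/2}\|B\|_2\sqrt{\Delta_0/\lambda}$.
\end{lemma}
\begin{proof}
Taking $K'=K_*$ in~\eqref{eq:costdiff} gives
\[
f(K)-f^*\le2\tr\big(Y_{K_*}(K-K_*)^\top E_K\big)=\langle\nabla f(K),\eta(K)\rangle .
\]
Exchanging the roles of the two gains, and using $Y_K\succeq I$, gives $f(K)-f^*\ge\lambda\|K-K_*\|_F^2$. Hence $\|\eta\|_F\le\nu\sqrt{\Delta/\lambda}$ on $S_\Delta$.

On $S$ we have $\|A_K\|_2^2\le\nu$ and $\sum_tA_K^t(A_K^\top)^t\preceq\nu I$. For $K,K'\in S$, subtracting the Lyapunov equations gives
\[
\|Y_K-Y_{K'}\|_2\le\nu\,\|A_KY_{K'}A_K^\top-A_{K'}Y_{K'}A_{K'}^\top\|_2\le2\nu^{5/2}\|B\|_2\|K-K'\|_F .
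\]
The same bound holds for $\|Y_K^{-1}-Y_{K'}^{-1}\|_2$. The Lipschitz constant $\Lambda$ now follows from
\[
\eta(K)-\eta(K')=(K-K')Y_{K_*}Y_K^{-1}+(K'-K_*)Y_{K_*}(Y_K^{-1}-Y_{K'}^{-1}).\qedhere
\]
\end{proof}

To apply Algorithm~\ref{alg:main}, compose $f$ with a smooth nondecreasing function that is the identity up to $f(K_0)$ and constant beyond $2f(K_0)$. Extend the result by that constant to the non-stabilizing gains. This function is $L$-smooth for some $L$, and it has the same sublevel set $S$ and the same values there. With $\kappa=\nu^2L/\lambda$, Theorem~\ref{thm:upper}(b) gives $\widetilde O(\sqrt{\Lambda\kappa}\,\log(\Delta_0/\varepsilon))$ queries from any stabilizing gain. All iterates are stabilizing, although trial points of the line search need not be. With the other quantities fixed, the bound grows like $\lambda^{-3/4}$ as $\lambda\to0$, compared with $\lambda^{-1}$ from gradient dominance. It is a global bound, whereas the accelerated rate of Feng and Ni~\cite{feng} for continuous-time state feedback requires a start in a convex neighborhood of the optimum.

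\begin{thebibliography}{99}
\small
\bibitem{barik} A.~Barik, S.~Sra, and J.~Honorio. Invex programs: first order algorithms and their convergence. arXiv:2307.04456, 2023.
\bibitem{bulqr} J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi. LQR through the lens of first order methods: discrete-time case. arXiv:1907.08921, 2019.
\bibitem{bu} J.~Bu and M.~Mesbahi. A note on Nesterov's accelerated method in nonconvex optimization: a weak estimate sequence approach. arXiv:2006.08548, 2020.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{cutkosky} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem{fatkhullin} I.~Fatkhullin, N.~He, and Y.~Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
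\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{feng} L.~Feng and Y.-H.~Ni. Accelerated optimization landscape of linear-quadratic regulator. arXiv:2307.03590, 2023.
\bibitem{guminov} S.~Guminov and A.~Gasnikov. Accelerated methods for $\alpha$-weakly-quasi-convex problems. arXiv:1710.00797, 2017.
\bibitem{hanson} M.~A. Hanson. On sufficiency of the Kuhn--Tucker conditions. \emph{Journal of Mathematical Analysis and Applications}, 80, 1981.
\bibitem{hardt} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{Journal of Machine Learning Research}, 19, 2018.
\bibitem{hermant} J.~Hermant. Acceleration for Polyak--{\L}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
\bibitem{hinder} O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020.
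\bibitem{jacobsen} A.~Jacobsen and F.~Orabona. An equivalence between static and dynamic regret minimization. In \emph{NeurIPS}, 2024.
\bibitem{luby} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47, 1993.
\bibitem{lucas} J.~Lucas, S.~Sun, R.~Zemel, and R.~Grosse. Aggregated momentum: stability through passive damping. In \emph{ICLR}, 2019.
\bibitem{nesterov83} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.
\bibitem{nesterovbook} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nesterov21} Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optimization Methods and Software}, 36, 2021.
\bibitem{shakeri} S.~Shakeri, P.~Baranyi, and M.~Mesbahi. Hidden star-convexity in policy optimization for gain-scheduled LQR: extended version. arXiv:2608.02493, 2026.
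\bibitem{wang} J.-K.~Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851, 2023.
\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{yue} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. In \emph{COLT}, 2023.
\bibitem{zhang} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. In \emph{NeurIPS}, 2023.
\end{thebibliography}
\end{document}
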